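# Smoothed Complexity of Globally Optimizing Polynomial Kolmogorov–Arnold Networks via Envelope Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a Kolmogorov–Arnold network with polynomial edges is NP-hard, although the convex envelope of each edge is easy to compute. We study this problem over a box when the objective includes a random linear cost. We consider networks of fixed depth and degree, normalized so that each neuron averages edge functions bounded by one. The input dimension and the widths are arbitrary, and no convexity or monotonicity is assumed. The cost coefficients are independent, with densities at most $1/\sigma$ and mean absolute values at most the network size $s$.

We give a deterministic algorithm that always returns a solution within $\epsilon$ of the global optimum. For fixed $\sigma\le1$, with probability at least $1-\alpha$, it uses $(s/\alpha)^{O(1/\sigma)}\log(2/\epsilon)$ operations in the real-number model with root finding. The exponent cannot be reduced to $o(1/\sigma)$, even for two quadratic layers, unless $k$-Clique on $\nu$ vertices can be decided in randomized time $g(k)\nu^{o(k)}$ in the same model. The main step is a bound on the number of well-separated approximate coordinatewise minimizers that depends on neither the input dimension nor the widths.

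## 1 Introduction

Deterministic global optimization provides guarantees that local methods cannot, but its worst-case cost grows exponentially with the number of variables. When the objective contains a learned surrogate, one hopes that the structure of the surrogate prevents this growth.

Kolmogorov–Arnold networks (KANs) [2] are natural candidates, because they consist only of sums and univariate functions. Karia et al. [3] optimized spline KANs through mixed-integer formulations. Li et al. [1] considered polynomial KANs (PKANs). They computed the exact envelope of each edge by a Continuous Graham Scan and assembled these envelopes into a relaxation. They proved that its optimal value is exact for additive models with a monotone link. For general networks, they reported that global optimization quickly becomes intractable, and they left the use of envelopes within a complete search to future work. This raises a basic question: can univariate convexification lead to an efficient global algorithm for wide networks?

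In the worst case it cannot, unless P = NP. For a graph with $d$ vertices and edge set $E$, the function $-\frac1{\#E}\sum_{ij\in E}((u_i-u_j)/d)^2$ is a two-layer PKAN, and minimizing it over $[0,1]^d$ is Max-Cut. We therefore use smoothed analysis [4]. The network is arbitrary, and only the linear cost in

$$\min_{u\in[0,1]^d}\ \mathbf{PKAN}(u)-\frac1d\sum_{i=1}^d\xi_iu_i \tag{1}$$

is random.

The closest earlier results do not cover this problem. Beier and Vöcking [5] showed that a linear binary problem has smoothed complexity polynomial in its size and the inverse noise level exactly when it has a randomized pseudopolynomial algorithm. Kelner and Nikolova [6] treated quasi-concave objectives of fixed rank. Dey, Dubey and Molinaro [7] analyzed branch-and-bound for random binary programs with a fixed number of constraints. For a KAN, these last two restrictions correspond to a first layer of fixed width.

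Results that allow unbounded rank give less accuracy or need more structure. Approximation schemes for dense problems [8, 9] take time exponential in a power of $1/\epsilon$. Bonnans et al. [10] minimized a convex function of an average of $d$ nonconvex contributions, in any dimension, with error $O(1/d)$. Dey and Xu [11] proved that related duality gaps vanish asymptotically. Cortild and Cartis [12] gave smoothed bounds for local methods under conditions such as convexity or gradient domination.

We consider normalized PKANs of fixed depth and degree with $s$ edges. The $\xi_i$ are independent, with densities at most $1/\sigma$, where $\sigma\le1$, and with $\mathbb E|\xi_i|\le s$. We show that (1) is solved to accuracy $\epsilon$, with probability at least $1-\alpha$, in

$$e^{O(\sigma^{-5})}\,(s/\alpha)^{O(1/\sigma)}\log(2/\epsilon)$$

real-number operations (Theorem 12). The answer is correct for every $\xi$; only the running time is random. A reduction from Clique shows that the order $1/\sigma$ of the exponent is optimal, under the hardness assumption in the abstract (Theorem 13). We know of no earlier bound of this kind that allows continuous variables, a nonconvex coupling and unbounded rank together.

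The algorithm convexifies linear combinations of the edges leaving an input. The slopes of these envelopes confine each input to a window, in the spirit of range reduction [13]. The difficulty lies in the analysis. The search nodes depend on all the random coefficients, and the multiplier space has unbounded dimension. We handle this by freezing a few inputs and inducting on the scale, over all frozen problems at once. Leaving out a few random coefficients to regain independence is an established device in smoothed analysis [5, 14].

Section 2 gives the assumptions, the notation and the algorithm. Section 3 proves its correctness and bounds its running time. Section 4 applies the result to PKANs and proves the lower bound. Section 5 concludes.

## 2 Background

We separate the first layer of the network from the remaining layers. After a rescaling carried out in Section 4, problem (1) becomes an instance of

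$$\min_{x\in X}f_\xi(x),\qquad f_\xi(x)=f(x)-\xi^\top x,\qquad f(x)=F(z(x))+\sum_{i=1}^d\psi_i(x_i), \tag{2}$$

where $X=[0,1/d]^d$ and $z(x)=\sum_i\phi_i(x_i)\in\mathbb R^m$.

### 2.1 Assumptions

Fix an integer $n\ge2$. We assume the following.

- **(A1)** The curves $\phi_i$ and the functions $\psi_i$ are polynomials of degree at most $n$, and $|\phi_i'|\le1$ on $[0,1/d]$.
- **(A2)** $F$ is a polynomial of any degree, and $\|\nabla^2F\|\le1/2$ on a convex set containing $z(X)$.
- **(A3)** The $\xi_i$ are independent and have densities at most $\kappa$, where $\kappa\ge1$.
- **(A4)** A number $G\ge2$ is given such that $\mathbb E|\xi_i|\le G$, and $f$, $\nabla f$ and $\nabla^2f$ are $G$-Lipschitz on $(X,\|\cdot\|_\infty)$.

Unless indicated otherwise, vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm.

We count exact real arithmetic operations, comparisons, and evaluations of $F$, $\nabla F$ and $\nabla^2F$. The real roots of a univariate polynomial are available at a cost polynomial in its degree. In particular, symmetric matrices can be diagonalized in polynomial time.

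### 2.2 Notation

The letter $C$ denotes constants that depend only on $n$ and may change between occurrences. The length of an interval $I$ is $|I|$, and $t_+=\max(t,0)$. With $e_i$ the $i$th unit vector of $\mathbb R^d$, define

$$Z_i(t)=\tfrac1{\sqrt2}\big(\phi_i(t),\,te_i\big),\qquad Z(x)=\sum_iZ_i(x_i),\qquad \Lambda(x)=\sqrt2\,\big(\nabla F(z(x)),\,-x/2\big).$$

Distances in $X$ are measured by $D(x,y)=|Z(x)-Z(y)|$. Assumptions (A1) and (A2) give $|Z_i'|\le1$ and

$$|x-y|^2\le2D(x,y)^2,\qquad D(x,y)\le1,\qquad|\Lambda(x)-\Lambda(y)|\le D(x,y). \tag{3}$$

A set is *$\eta$-separated* if its points are more than $\eta$ apart. An *$\eta$-net* of $Q$ is a subset of $Q$ that comes within $\eta$ of every point of $Q$. A maximal $\eta$-separated subset is an $\eta$-net.

For $\lambda\in\mathbb R^{m+d}$, put
$$\|\lambda\|_i=\max_{t\in[0,1/d]}|\langle\lambda,Z_i'(t)\rangle|\le|\lambda|.$$
Let $g$ be a standard Gaussian vector. By interpolation at $n$ equally spaced points, $\|g\|_i$ is at most $C$ times the largest absolute value of $n$ centered Gaussians of variance at most one. Hence

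$$\Pr(\|g\|_i>t)\le2ne^{-t^2/C}. \tag{4}$$

We use two classical inequalities [15, Section 3.3].

- **Sudakov.** A finite $\eta$-separated set $A$ in Euclidean space satisfies $\eta\sqrt{\log\#A}\le C\,\mathbb E\max_{a\in A}\langle g,a\rangle$.
- **Dual Sudakov.** For any seminorm $\|\cdot\|$, a Euclidean ball of radius $R$ can be covered by at most $2\exp(C(R\,\mathbb E\|g\|/\eta)^2)$ seminorm balls of radius $\eta$.

The sets from which we choose points depend semialgebraically on $\xi$. We may therefore take all choices to be measurable.

### 2.3 Motivation: Convex Envelopes and Windows

A multiplier $\lambda\in\mathbb R^{m+d}$ determines one univariate polynomial for each input:
$$p_{i,\lambda}(t)=\langle\lambda,Z_i(t)\rangle+\psi_i(t)+t^2/4,\qquad q_{i,\lambda}(t)=p_{i,\lambda}(t)-\xi_it.$$

**Lemma 1.** *If $x$ solves (2), then $x_i$ minimizes $q_{i,\Lambda(x)}$ on $[0,1/d]$ for every $i$.*

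*Proof.* Obtain $x'$ from $x$ by replacing $x_i$ with $t$. By (A1), (A2) and Taylor's theorem,
$$0\le f_\xi(x')-f_\xi(x)\le\langle\nabla F(z(x)),\phi_i(t)-\phi_i(x_i)\rangle+\tfrac14(t-x_i)^2+\psi_i(t)-\psi_i(x_i)-\xi_i(t-x_i).$$
The right side equals $q_{i,\Lambda(x)}(t)-q_{i,\Lambda(x)}(x_i)$. ∎

During a search, the optimal multiplier is known only approximately. We therefore use approximate minimizers in the sense of Ekeland [16]. For $\delta\ge0$, define the *window*
$$W_i(\lambda,\delta)=\{a\in[0,1/d]:\ q_{i,\lambda}(t)\ge q_{i,\lambda}(a)-\delta|t-a|\ \text{ for all }t\in[0,1/d]\},$$
and let $I_i(\lambda,\delta)$ be its convex hull. Both sets are nonempty and compact, and they depend on $\xi$ only through $\xi_i$.

The endpoints of $I_i(\lambda,\delta)$ are the smallest minimizer of $p_{i,\lambda}(t)-(\xi_i-\delta)t$ and the largest minimizer of $p_{i,\lambda}(t)-(\xi_i+\delta)t$. Thus $I_i(\lambda,\delta)$ is the interval on which the convex envelope of $p_{i,\lambda}$ has a subgradient within $\delta$ of $\xi_i$. It can be read from the output of the scan in [1]. Since $n$ is fixed, quantifier elimination shows that $W_i(\lambda,\delta)$ is a union of at most $C$ closed intervals, computable from $q_{i,\lambda}$ in $C$ operations.

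### 2.4 Window Search: The Algorithm

**Algorithm 1 (Window Search).** Set $\Gamma=G+\|\xi\|_1$ and $Y_0=\{0\}$. For $j=0,1,2,\dots$, put $\rho_j=2^{-j}$ and do the following.

1. Let $y^\circ$ minimize $f_\xi$ on $Y_j$. If $2\Gamma\rho_j\le\epsilon$, return $y^\circ$. If the convexity test of Section 3.4 succeeds, finish by projected gradient descent.
2. For each $y\in Y_j$, form
$$Q_y=\prod_i\Big(W_i(\Lambda(y),\rho_j)\cap[y_i-2\rho_j,\,y_i+2\rho_j]\Big).$$
3. Compute a $(\rho_j/4)$-net of each nonempty $Q_y$. Keep the net points within distance $5\rho_j/4$ of $y$.
4. Choose greedily a maximal $(\rho_j/4)$-separated subset $Y_{j+1}$ of all the kept points.

In the analysis, we regard $Y_j$ as defined for every $j$, even if the algorithm has already stopped.

## 3 Analysis of Window Search

We first establish the properties of windows and construct the nets of Step 3. We then bound the sizes of the lists $Y_j$. Finally, we show that logarithmically many levels suffice.

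### 3.1 Windows of a Univariate Polynomial

**Lemma 2.** *Windows have the following properties.*

*(a) $W_i(\lambda,\delta)\subseteq W_i(\lambda',\delta+\|\lambda-\lambda'\|_i)$, and the same inclusion holds for $I_i$.*

*(b) If $a\in W_i(\lambda,\rho)$ and $\delta\ge\rho$, then for every $t\in[0,1/d]$,*
$$q_{i,\lambda}(t)-q_{i,\lambda}(a)+\rho|t-a|\ \ge\ (\delta-\rho)\big(|t-a|-|I_i(\lambda,\delta)|\big)_+.$$

*(c) For fixed $\lambda$, $\delta$ and a fixed interval $B$, we have $\mathbb E|I_i(\lambda,\delta)\cap B|\le2\kappa\delta|B|$.*

*Proof.* (a) The difference $q_{i,\lambda}-q_{i,\lambda'}$ is $\|\lambda-\lambda'\|_i$-Lipschitz.

(b) Write $q=q_{i,\lambda}$, and let $t'$ minimize $q(\cdot)+\delta|\cdot-t|$. The triangle inequality gives $t'\in W_i(\lambda,\delta)$, so $|t'-a|\le|I_i(\lambda,\delta)|$. The claim follows from
$$q(t)\ge q(t')+\delta|t-t'|\ge q(a)-\rho|t'-a|+\delta|t-t'|\ge q(a)-\rho|t-a|+(\delta-\rho)|t-t'|.$$

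(c) Suppose a point $t$ is interior to $I_i(\lambda,\delta)$ for two values $\xi_i<\xi_i'$. The window for $\xi_i$ contains some $b>t$, and the window for $\xi_i'$ contains some $a<t$. The defining inequalities give
$$\xi_i'-\delta\le\frac{p_{i,\lambda}(b)-p_{i,\lambda}(a)}{b-a}\le\xi_i+\delta.$$
Hence $t$ is interior to $I_i(\lambda,\delta)$ with probability at most $2\kappa\delta$. Integrate over $t\in B$. ∎

**Corollary 3.** *For every $\xi$ and $j$, each solution of (2) is within distance $\rho_j$ of a point of $Y_j$.*

*Proof.* For $j=0$, this follows from (3). Suppose $x$ is a solution and $D(x,y)\le\rho_j$ with $y\in Y_j$. Lemmas 1 and 2(a), together with (3), give $x\in Q_y$. A net point within $\rho_j/4$ of $x$ is kept in Step 3. Some point of $Y_{j+1}$ is within $\rho_j/4$ of that net point. ∎

### 3.2 Covering a Product of Short Sets

The next lemma uses spectral truncation, as do approximation schemes for dense problems [9]. The number of points it produces does not depend on $d$ or $m$.

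**Lemma 4.** *Let $Q=\prod_iQ_i\subseteq X$, where $Q_i$ is a nonempty union of at most $C$ closed intervals and has diameter $w_i$.*

*(a) If $\sum_iw_i\le K\eta$ with $K\ge1$, then $Z(Q)$ is covered by $e^{CK^2}$ balls of radius $\eta$. Their centers lie within $CK\eta$ of every point of $Z(Q)$ and can be listed in $e^{CK^2}(d+m)^C$ operations. In particular, $Q$ has a $2\eta$-net of size at most $e^{CK^2}$.*

*(b) Suppose that $w_i\le r$ for all $i$, and that an integer $k\ge1$ satisfies*
$$\sum_i\min(w_i,r/\sqrt k)\le2r\sqrt k. \tag{5}$$
*Then an $(r/16)$-net of $Q$ of size at most $(2k)^{Ck}$ can be computed in $(2k)^{Ck}(d+m)^C$ operations.*

*Proof.* (a) Let $a_i=\min Q_i$, and set
$$M=\sum_i\int_{a_i}^{a_i+w_i}Z_i'(t)Z_i'(t)^\top dt.$$
Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $M$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The eigenvalues sum to at most $K\eta$.

On the disjoint union of the intervals $[a_i,a_i+w_i]$, the functions $(i,t)\mapsto\langle v_j,Z_i'(t)\rangle$ are orthogonal, with squared norms $\mu_j$. For $x\in Q$, the numbers $\zeta_j=\langle v_j,Z(x)-Z(a)\rangle$ are their inner products with the indicator of $\{t\le x_i\}$. Thus $\zeta_j=0$ when $\mu_j=0$, and Bessel's inequality gives $\sum_{\mu_j>0}\zeta_j^2/\mu_j\le K\eta$. With $\tau=\lceil2K^2\rceil$, it follows that
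$$\sum_j|\zeta_j|\le K\eta,\qquad\sum_{j>\tau}\zeta_j^2\le\frac{(K\eta)^2}{\tau}\le\frac{\eta^2}2.$$

Round the first $\tau$ coordinates toward zero to multiples of $\eta/\sqrt{2\tau}$, and discard the others. The total error is at most $\eta$. The resulting integer vector has $\ell_1$-norm at most $\tau$. There are at most $8^\tau$ such vectors, and they provide the centers.

(b) Put $\eta=r/16$ and $h'=2^{-12}r/\sqrt k$. By (5), at most $2^{13}k$ factors have diameter greater than $h'$. Cut each of them into at most $2^{13}\sqrt k$ closed pieces of diameter at most $h'$. This divides $Q$ into at most $(2k)^{Ck}$ products $Q'$, whose factor diameters satisfy
$$\sum_iw_i'\le2r\sqrt k,\qquad\sum_i(w_i')^2\le\eta^2/8.$$
Apply (a) to each $Q'$ with radius $\eta/2$.

For each center $\zeta$, start from any $y\in Q'$. Replace one coordinate by its best value in its factor whenever this lowers $|Z(y)-\zeta|^2$ by more than $\eta^2/(8d)$. Each step is a univariate polynomial minimization, and there are at most $Cdk$ steps.

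At termination, take any $x\in Q'$ and let $\Delta_i=Z_i(x_i)-Z_i(y_i)$. Then
$$2\langle Z(y)-\zeta,\Delta_i\rangle+|\Delta_i|^2\ge-\eta^2/(8d).$$
Summing gives $2\langle Z(y)-\zeta,Z(x)-Z(y)\rangle\ge-\eta^2/4$. Therefore
$$D(x,y)^2\le|Z(x)-\zeta|^2+\eta^2/4.$$
So $y$ is within $\eta$ of every $x\in Q'$ whose image lies in the ball centered at $\zeta$. ∎

Step 3 uses part (b) with $r=4\rho_j$ and the least $k$ satisfying (5).

### 3.3 Counting Stable Points

Fix a slope tolerance $\rho\in(0,8]$ throughout this subsection, and let $r\ge\rho$.

**Definition 5.** Let $V\subseteq\{1,\dots,d\}$ and $\bar x\in X$. The *stable set* $\mathcal S(V,\bar x,r)$ consists of the points $x\in X$ that agree with $\bar x$ outside $V$ and have a *witness* $\lambda_x$ satisfying
$$|\lambda_x-\Lambda(x)|\le r,\qquad x_i\in W_i(\lambda_x,\rho)\quad(i\in V).$$
Let $N(r)$ be the supremum, over all fixed $V$ and $\bar x$, of the expected maximum size of an $(r/8)$-separated subset of $\mathcal S(V,\bar x,r)$.

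The stable set depends only on $(\xi_i)_{i\in V}$. By compactness $N(r)$ is finite, and $N(r)\le1$ for $r\ge8$.

We next measure how many inputs of a stable point are undecided. For an integer $k\ge1$, put $h=r/\sqrt k$ and $\theta=h+\rho$, and define
$$\pi_i(x,k)=\sum_{l\ge1}2^{-l}\min\Big(1,\frac{|I_i(\lambda_x,l\theta)|}h\Big)\in[0,1],\qquad U(x,k)=\sum_{i\in V}\pi_i(x,k).$$

**Lemma 6.** *Let $x\in\mathcal S(V,\bar x,r)$ satisfy $U(x,k)\le k$. Then an $(r/8)$-separated subset of $\mathcal S(V,\bar x,r)$ has at most $e^{Ck}$ points within distance $3r$ of $x$.*

*Proof.* Let $y$ be such a point, and put $\Delta_i=|y_i-x_i|$. All sums below are over $V$. By (3), we have $|\lambda_x-\lambda_y|\le5r$ and $\sum\Delta_i^2\le18r^2$. Define
$$c_i=q_{i,\lambda_x}(y_i)-q_{i,\lambda_x}(x_i)+\rho\Delta_i.$$
Since $y_i\in W_i(\lambda_y,\rho)$,
$$c_i\le\langle\lambda_x-\lambda_y,Z_i(y_i)-Z_i(x_i)\rangle+2\rho\Delta_i.$$
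Summing gives
$$\sum c_i\le15r^2+2\rho\sum\Delta_i. \tag{6}$$

Take any integers $l_i\ge3$, and put $R_i=|I_i(\lambda_x,l_i\theta)|$. Lemma 2(b) gives $c_i\ge(l_i-1)\theta(\Delta_i-R_i)_+$. Hence
$$(l_i-1)\Delta_i\le\frac{c_i}\theta+l_i\min(\Delta_i,R_i)\le\frac{c_i}\theta+\frac{\Delta_i^2}h+l_i^2\min(h,R_i).$$
The last inequality follows by considering $\Delta_i\ge l_ih$ and $\Delta_i<l_ih$ separately. Summing and using (6), we obtain
$$\sum(l_i-3)\Delta_i\le\frac{33r^2}h+\sum l_i^2\min(h,R_i). \tag{7}$$

Now let $g$ be a standard Gaussian vector, and choose $l_i=3+\lceil\|g\|_i\rceil$. The left side of (7) is at least $\langle g,Z(y)-Z(x)\rangle$. The right side does not depend on $y$. By (4), $l^2\Pr(l_i=l)\le C2^{-l}$ for every $l$. Consequently,
$$\mathbb E_g\max_y\langle g,Z(y)-Z(x)\rangle\le\frac{33r^2}h+ChU(x,k)\le Cr\sqrt k.$$
Sudakov's inequality completes the proof. ∎

For a constant $C_0\ge2$ chosen below, put
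$$k_0=k_0(r)=\big\lceil C_0\kappa+(C_0\kappa\rho/r)^2\big\rceil.$$
The *index* $k(x)$ is the least $k\in\{k_0,2k_0,4k_0,\dots\}$ with $U(x,k)\le k$. It exists because $U\le d$. The next lemma shows that large indices are rare.

**Lemma 7.** *Fix $V$ and $\bar x$. Let $\mathcal P\subseteq\mathcal S(V,\bar x,r)$ be $(r/8)$-separated, where $\mathcal P$ and its witnesses may depend on $\xi$. If $C_0$ is large enough, then*
$$\mathbb E\#\{x\in\mathcal P:k(x)=k_0\}\le e^{Ck_0}N(2r), \tag{8}$$
*and for every $k\in\{k_0,2k_0,4k_0,\dots\}$,*
$$\mathbb E\#\{x\in\mathcal P:k(x)=2k\}\le2^{-k}(k_0/k)^{k/2}N(2r). \tag{9}$$

*Proof.* A largest $(r/4)$-separated subset of $\mathcal S(V,\bar x,2r)$ gives a cover of $\mathcal P$ by balls of radius $r/4$. The expected number of balls is at most $N(2r)$. By Lemma 6, a ball containing a point of index $k_0$ contains at most $e^{Ck_0}$ points of $\mathcal P$. This proves (8).

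Suppose now that $k(x)=2k$, so that $U=U(x,k)>k$. Summing over ordered tuples of distinct indices and using $\pi_i\le1$, we get
$$\sum_{T\subseteq V,\ \#T=k}\ \prod_{i\in T}\pi_i(x,k)\ge\frac{U(U-1)\cdots(U-k+1)}{k!}\ge1. \tag{10}$$
It therefore suffices to bound, for each fixed $T$, the expectation of
$$\Sigma_T=\sum_{x\in\mathcal P:\,k(x)=2k}\ \prod_{i\in T}\pi_i(x,k).$$

*Labels.* Divide $[0,1/d]$ into the smallest possible number of equal closed cells of length at most $h$. Let $B^+$ be the $h$-neighborhood of a cell $B$ within $[0,1/d]$. Either there is only one cell, or all cells are longer than $h/2$. In both cases $\sum_B|B^+|\le5/d$.

Give each $x$ occurring in $\Sigma_T$ a label with five parts.

1. For each $i\in T$, record a cell $B_i$ containing $x_i$.

2. The box $\prod_{i\in T}B_i$ has total side length at most $r\sqrt k$. By Lemma 4(a), it has a nonrandom $r$-net of size at most $e^{Ck}$. Record a net point $v$ within distance $r$ of $(x_i)_{i\in T}$. Obtain $x'$ and $\bar x'$ from $x$ and $\bar x$ by substituting $v$ in the coordinates of $T$. By additivity of $Z$, we have $D(x,x')\le r$.

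3. The same witness $\lambda_x$ shows that $x'\in\mathcal S(V\setminus T,\bar x',2r)$. Choose a largest $(r/4)$-separated subset of this set, as a function of $(\xi_i)_{i\in V\setminus T}$ alone. Its expected size is at most $N(2r)$. Record a point $c$ of this subset with $D(x',c)\le r/4$. Then $D(x,c)\le5r/4$ and $|\lambda_x-\Lambda(c)|\le3r$.

4. By (4), the seminorm $\sum_{i\in T}\|\cdot\|_i$ has Gaussian mean at most $Ck$. Dual Sudakov therefore covers the Euclidean ball of radius $3r$ about the origin by at most $e^{Ck}$ seminorm balls of radius $r\sqrt k=kh$. Fix such a cover and translate it by $\Lambda(c)$. Record a center $\mu$ with $\sum_{i\in T}\|\lambda_x-\mu\|_i\le kh$.

5. Record the integers $b_i=\lceil\|\lambda_x-\mu\|_i/h\rceil$ for $i\in T$. They sum to at most $2k$, so there are at most $8^k$ possibilities.

The family of possible labels does not depend on $(\xi_i)_{i\in T}$. Points with the same label are within $5r/2$ of each other. By Lemma 6, applied with $2k$, at most $e^{Ck}$ points share a label.

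*Contribution of one label.* For $i\in T$, the interval $I_i(\lambda_x,l\theta)$ contains the point $x_i\in B_i$. Its intersection with $B_i^+$ thus has length at least $\min(h,|I_i(\lambda_x,l\theta)|)$. Lemma 2(a) now gives
$$\pi_i(x,k)\le\Pi_i:=\frac1h\sum_{l\ge1}2^{-l}\big|I_i(\mu,(l+b_i)\theta)\cap B_i^+\big|.$$
The variable $\Pi_i$ depends only on the label and on $\xi_i$. Condition on $(\xi_i)_{i\notin T}$ and fix a possible label. The variables $\Pi_i$, $i\in T$, are then independent. By Lemma 2(c),
$$\mathbb E\Pi_i\le\frac{2\kappa\theta}h(2+b_i)|B_i^+|.$$
The arithmetic–geometric mean inequality gives $\prod_{i\in T}(2+b_i)\le4^k$.

*Summation.* Summing over all labels yields
$$\mathbb E\Sigma_T\le e^{Ck}N(2r)\Big(\frac{\kappa\theta}{hd}\Big)^k.$$
There are at most $d^k/k!$ sets $T$. By (10), the left side of (9) is therefore at most
$$N(2r)\left[C_1\Big(\frac\kappa k+\frac{\kappa\rho}{r\sqrt k}\Big)\right]^k,$$
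where $C_1$ does not depend on $C_0$. Each of the two terms in parentheses is at most $C_0^{-1}\sqrt{k_0/k}$. Taking $C_0\ge4C_1$ proves (9). ∎

**Theorem 8.** *Assume (A1)–(A3), and take $r=\rho\le8$. For fixed $V$ and $\bar x$, every $(r/8)$-separated set $\mathcal P\subseteq\mathcal S(V,\bar x,r)$, chosen as a function of $\xi$, satisfies*
$$\mathbb E\#\mathcal P\le e^{C\kappa^2}(16/\rho)^{C\kappa},\qquad\mathbb E\sum_{x\in\mathcal P}k(x)^{k(x)/16}\le e^{C\kappa^5}(16/\rho)^{C\kappa}.$$

*Proof.* Lemma 7 gives $N(r')\le e^{Ck_0(r')}N(2r')$ for every $r'\ge\rho$. Iterate over $r'=\rho,2\rho,4\rho,\dots$ until $r'\ge8$. The terms $(\kappa\rho/r')^2$ form a geometric series, so the sum of the numbers $k_0(r')$ is at most $C\kappa^2+C\kappa\log(16/\rho)$. This bounds both $N(\rho)$ and $N(2\rho)$ by $e^{C\kappa^2}(16/\rho)^{C\kappa}$, and proves the first claim.

At $r=\rho$ we have $k_0\le C\kappa^2$. A point of index at most $2k_0^2$ contributes at most $e^{C\kappa^5}$ to the second sum. For $k>k_0^2$, we have $(2k)^{k/8}(k_0/k)^{k/2}\le1$. By (9), all the remaining points together contribute at most $N(2\rho)$ in expectation. ∎

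### 3.4 Termination and Running Time

We now specify the convexity test. At level $j$, let
$$R=2\rho_j+\max\{\|y-y^\circ\|_\infty:\ y\in Y_j,\ f_\xi(y)\le f_\xi(y^\circ)+2\Gamma\rho_j\},$$
and let $A=\{i:|\partial_if_\xi(y^\circ)|>GR\}$. The test succeeds if the principal submatrix of $\nabla^2f(y^\circ)$ on the complement of $A$ has all eigenvalues at least $2GR$. An empty submatrix passes.

**Lemma 9.** *For every $\xi$, Algorithm 1 terminates with an $\epsilon$-optimal solution. If the test succeeds at level $j$, then $O(2^j\log(2\Gamma/\epsilon))$ gradient steps suffice.*

*Proof.* By Corollary 3 and (3), each solution is within $\ell_\infty$-distance $2\rho_j$ of a point $y\in Y_j$. This point satisfies $f_\xi(y)\le\min f_\xi+2\Gamma\rho_j$. That justifies the first stopping rule, which eventually applies. It also shows that every solution lies in the box $X\cap\{x:\|x-y^\circ\|_\infty\le R\}$.

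On this box, $\partial_if_\xi$ has a constant nonzero sign for each $i\in A$. These signs identify a face of the box that contains all solutions. If the face is a point, we are done. Otherwise, when the test succeeds, the Hessian on the face has eigenvalues in $[GR,G]$. Projected gradient descent with step $1/G$ then contracts the Euclidean distance to the solution by the factor $1-R\le1-2\rho_j$. ∎

Quadratic growth and strict complementarity hold for generic linear perturbations [17]. We need a quantitative version, which is a continuous counterpart of the isolation argument in [5].

**Lemma 10.** *Let $\gamma>0$. With probability at least $1-C\kappa d\gamma$, problem (2) has a unique solution $x^*$, and:*

*(a) $f_\xi(x)-f_\xi(x^*)\ge\gamma\|x-x^*\|_\infty^2$ for all $x\in X$;*

*(b) $|\partial_if_\xi(x^*)|\ge\gamma$ whenever $x_i^*\in\{0,1/d\}$.*

*Proof.* Fix $i$, and condition on the other coefficients. Define
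$$\chi(t)=\min_{x\in X:\,x_i=t}\Big(f(x)-\sum_{j\ne i}\xi_jx_j\Big),\qquad v(b)=\max_{t\in[0,1/d]}\big(bt-\chi(t)\big).$$
The function $v$ is convex, and $v''$ is a measure of mass at most $1/d$. By the Hardy–Littlewood maximal inequality, every $b$ outside a set of length $C\gamma/d$ satisfies
$$v''([b-a,b+a])\le a/(2\gamma)\qquad\text{for all }a>0.$$
For such $b$, the maximizer $t^*=v'(b)$ is unique, and $v(b+a)\le v(b)+at^*+a^2/(4\gamma)$ for all real $a$. Insert $a=2\gamma(t-t^*)$ in the inequality $\chi(t)\ge(b+a)t-v(b+a)$. This gives
$$\chi(t)-bt\ge-v(b)+\gamma(t-t^*)^2.$$
Taking $b=\xi_i$ and a union bound over $i$ proves uniqueness and (a).

The values of $b$ for which $t=0$ is a maximizer form a half-line. So, except with probability $\kappa\gamma$, if $0$ is a maximizer at $\xi_i$, it is also one at $\xi_i+\gamma$. In that case $x^*$ remains optimal after this change of cost, which forces $\partial_if_\xi(x^*)\ge\gamma$. The other endpoint is symmetric, and a union bound proves (b). ∎

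**Theorem 11.** *Assume (A1)–(A4), and let $\alpha,\epsilon\in(0,1]$. Algorithm 1 returns an $\epsilon$-optimal solution of (2) for every $\xi$. With probability at least $1-\alpha$, it uses at most*
$$e^{C\kappa^5}(dG/\alpha)^{C\kappa}\,m^C\log(2/\epsilon)$$
*operations in the model of Section 2.1.*

*Proof.* Correctness is Lemma 9.

*Number of levels.* Take $\gamma=\alpha/(C\kappa d)$ with $C$ large. With probability at least $1-2\alpha/3$, the conclusions of Lemma 10 hold and $\Gamma\le4dG/\alpha$. On this event, each $y$ in the definition of $R$ is $4\Gamma\rho_j$-optimal. Hence
$$R\le2\rho_j+2\sqrt{4\Gamma\rho_j/\gamma}.$$
So $R\le\gamma/(3dG)$ at a nonrandom level $J\le C\log(\kappa dG/\alpha)$.

At this level, Lemma 10(b) puts every endpoint coordinate of $x^*$ in $A$. Lemma 10(a) shows that the Hessian at $x^*$, restricted to the interior coordinates, has eigenvalues at least $2\gamma/d$. At $y^\circ$ these eigenvalues are at least $2\gamma/d-GR\ge2GR$. Thus the test succeeds.

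*Work at each level.* The root satisfies (5) with $k=1$. For $j\ge1$, take $r=\rho=4\rho_j$ and $V=\{1,\dots,d\}$. A point $y\in Y_j$ generated from $y'\in Y_{j-1}$ is stable, with witness $\lambda_y=\Lambda(y')$ satisfying $|\lambda_y-\Lambda(y)|\le5r/8$. The list $Y_j$ is $(r/8)$-separated, so Theorem 8 applies to it.

The factors of $Q_y$ have diameters $w_i\le r$. By Lemma 2(a), they lie in $I_i(\lambda_y,\rho)$. For $k=k(y)$ and $h=r/\sqrt k$, the term $l=1$ of $\pi_i$ gives
$$\sum_i\min(w_i,h)\le2hU(y,k)\le2r\sqrt k.$$
Thus (5) holds with $k=k(y)$.

By Theorem 8 and Markov's inequality, with probability at least $1-\alpha/3$,
$$\Sigma:=\sum_{j=1}^J\sum_{y\in Y_j}k(y)^{k(y)/16}\le e^{C\kappa^5}(dG/\alpha)^{C\kappa}.$$
Since $k(y)\ge2$, Lemma 4 shows that constructing and thinning all the nets takes at most $(2\Sigma)^C(d+m)^C$ operations. Adding the tests and the gradient steps of Lemma 9 gives the stated bound. ∎

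## 4 Global Optimization of Polynomial Kolmogorov–Arnold Networks

A *normalized PKAN* of depth $L\ge2$ and degree $n$ is a function $\mathbf{PKAN}=\Phi_L\circ\dots\circ\Phi_1$ on $[0,1]^d$, where
$$(\Phi_K(v))_a=\frac1{d_{K-1}}\sum_{b=1}^{d_{K-1}}\phi_{K,a,b}(v_b),\qquad a=1,\dots,d_K,$$
with $d_0=d$ and $d_L=1$. The edges are polynomials of degree at most $n$. They are bounded by one in absolute value, on $[0,1]$ in the first layer and on $[-1,1]$ in the later layers. The size of the network is $s=\sum_Kd_{K-1}d_K$.

Every PKAN on a box is a positive multiple of a normalized one, after an affine change of the inputs. To see this, proceed layer by layer, and take the scale of each layer to be its fan-in times the largest absolute value of an edge on the preceding range. The noise level $\sigma$ below is relative to the resulting output scale. This scale can be much larger than the actual range of the network.

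**Theorem 12.** *Fix $L,n\ge2$. There are a constant $C=C(L,n)$ and a deterministic algorithm that returns an $\epsilon$-optimal solution of (1) for every normalized PKAN of depth $L$ and degree $n$, every $\xi$, and every $\epsilon\in(0,1]$.*

*Suppose the $\xi_i$ are independent, have densities at most $1/\sigma$ with $0<\sigma\le1$, and satisfy $\mathbb E|\xi_i|\le s$. Then, for every $\alpha\in(0,1]$, with probability at least $1-\alpha$ the algorithm uses at most*
$$e^{C/\sigma^5}(s/\alpha)^{C/\sigma}\log(2/\epsilon)$$
*operations in the real-number model with root finding.*

*Proof.* Markov's polynomial inequality bounds the derivative of a first-layer edge by $2n^2$. It bounds the $j$th derivative of a later edge by $n^{2j}$. Put $x=u/d$, $\psi_i=0$ and
$$\phi_i(t)=\frac1{2n^2d\sqrt{d_1}}\big(\phi_{1,a,i}(dt)\big)_{a=1}^{d_1}.$$
Then (A1) holds, and $\Phi_1(u)=2n^2\sqrt{d_1}\,z(x)$.

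Consider the later layers as functions of $z$ on the convex set where $2n^2\sqrt{d_1}\,z\in[-1,1]^{d_1}$. Along a unit direction in $z$, the derivatives of the first-layer values have mean square $4n^4$. By the chain rule and induction, each neuron in layer $K\ge2$ has first directional derivative at most $2n^{2K}$ and second directional derivative at most $4Kn^{4K}$, in absolute value.

Set $\beta=4Ln^{4L}$, and divide the objective and the tolerance by $2\beta$. Then (A2) holds, and (A3) holds with $\kappa=2\beta/\sigma$.

The same induction bounds all derivatives of order at most three in $u$, along directions of $\ell_\infty$-norm one, by a constant. Hence (A4) holds with $G=Cs^3$. The function $F$ and its first two derivatives can be evaluated in $s^C$ operations. Now apply Theorem 11. ∎

The optimal value of (1) is the intercept of the supporting hyperplane of slope $\xi/d$ to the convex envelope of the *entire* network. Theorem 12 therefore also has a deterministic reading. In every cube of vectors $\xi$ of side $\sigma$ inside $[-s,s]^d$, these hyperplanes can be computed to accuracy $\epsilon$ within the stated time, except on a fraction $\alpha$ of the cube.

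### 4.1 Optimality of the Exponent

The next reduction is valid in the real-number model with uniform random numbers. It is also valid for Turing machines that read the digits of $\xi$ on demand.

**Theorem 13.** *Consider (1) for normalized PKANs with $L=n=2$, where the $\xi_i$ are independent and each is uniform on an interval of length $\sigma$ in $[-1,1]$. Suppose an algorithm finds an $\epsilon$-optimal solution with probability at least $3/4$ in time $g(\sigma)(s/\epsilon)^{o(1/\sigma)}$, where $g$ is computable and the $o(\cdot)$ refers to $\sigma\to0$. Then $k$-Clique on $\nu$ vertices can be decided with error probability at most $1/3$ in time $g'(k)\nu^{o(k)}$, for a computable $g'$, in the same model.*

For Turing machines, this conclusion contradicts the randomized Exponential Time Hypothesis, by the reduction in [18].

*Proof.* We build $k$ blocks of inputs. In each block, a concave quadratic cancels the average effect of the noise and leaves a threshold free to move. Each threshold then selects a vertex.

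By adding universal vertices, assume that $k$ is a power of two. Let $E$ consist of the pairs $\{(a,v),(b,v')\}$ such that $a\ne b$ lie in $\{1,\dots,k\}$ and $vv'$ is an edge of the graph. We may assume that $E$ is nonempty. Let $\omega$ be the largest number of pairs of $E$ spanned by a choice of one vertex for each $a$. The graph has a $k$-clique exactly when $\omega=\binom k2$.

*Inputs and costs.* Set
$$\sigma=\frac1{2k},\quad\Theta=4k(\nu+1)(\nu+2),\quad P=\#E\cdot\Theta^2,\quad\delta=\frac1{20P},\quad\gamma=\frac{\sigma\delta}P,\quad\eta=\frac\gamma{100P}.$$
Let $M=400k(\nu+2)\lceil\eta^{-2}\rceil$. Block $a$ consists of groups $(a,v,\pm)$ for $v=0,\dots,\nu+1$, each with $M$ inputs. Thus $d=2k(\nu+2)M$.

Put $t_v=v/(\nu+1)$ and $\xi_i=-\sigma c_i$. The variable $c_i$ is uniform on $[t_v,t_v+1]$ in group $(a,v,+)$, and uniform on $[t_v-1,t_v]$ in group $(a,v,-)$.

Let $\bar u_a$ be the mean input in block $a$, and let $y_{a,v}$ be the mean input in group $(a,v,+)$. For $1\le v\le\nu$, define
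$$h_{a,v}=(\nu+1)(y_{a,v-1}-2y_{a,v}+y_{a,v+1}),\qquad H(u)=\sum_{\{(a,v),(b,v')\}\in E}h_{a,v}h_{b,v'}.$$
The function $H$ is $P$-Lipschitz for the norm $\|\cdot\|_1/d$. Changing each $y_{a,v}$ by at most $\eta$ within $[0,1]$ changes $H$ by at most $P\eta$.

*The network.* We use two families of hidden neurons.

- For each row $(\varepsilon_a)_a$ of a $k\times k$ Hadamard matrix, one neuron computes $\frac1k\sum_a\varepsilon_a(\bar u_a-\frac14)$. Its outgoing edge is $-t^2$.
- For each pair in $E$, two neurons compute $(h_{a,v}\pm h_{b,v'})/\Theta$. Their outgoing edges are $\mp\gamma Pt^2$.

All edges satisfy the normalization. Duplicate neurons uniformly within each family, so that each family forms half of the hidden layer. Orthogonality of the Hadamard matrix gives
$$\mathbf{PKAN}(u)=-\frac\sigma k\sum_a\big(\bar u_a-\tfrac14\big)^2-\gamma H(u).$$
The size $s$ and the number $1/\gamma$ are both at most $(k\nu)^{O(1)}$, with an absolute exponent.

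*Thresholds.* For $\tau\in\mathbb R^k$, put $u_i^\tau=\mathbf 1[c_i<\tau_{a(i)}]$, where $a(i)$ is the block of $i$. Define
$$\Psi_a(t)=\frac{t^2+t}4-\frac kd\sum_{i:\,a(i)=a}(t-c_i)_+.$$
By the identity $-w^2=\min_t(t^2/4-tw)$, the objective of (1) equals
$$\min_{\tau}\Big\{\frac\sigma k\sum_a\Psi_a(\tau_a)+\frac\sigma d\sum_i|c_i-\tau_{a(i)}|\,|u_i-u_i^\tau|\Big\}-\gamma H(u). \tag{11}$$

The average distribution of the $c_i$ in a block has density at most $1/2$. Its distribution function equals $t/2+1/4$ on $[0,1]$. Therefore $\Psi=\mathbb E\Psi_a$ is convex and is constant on $[0,1]$. Its minimum is the explicitly computable number $\Psi(0)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical distribution function of $M$ independent, identically distributed samples has uniform error greater than $\eta$ with probability at most $2e^{-2M\eta^2}$. So with probability at least $0.99$, the error is at most $\eta$ in every group. Assume this event. Since $c_i\in[-1,2]$, we then have $|\Psi_a-\Psi|\le3\eta$.

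Let $T_v$ be the hat function of height one at $t_v$, supported on $[t_{v-1},t_{v+1}]$. The expectation of $h_{a,v}(u^\tau)$ is
$$\bar h_v(\tau_a)=T_v(\tau_a)-T_v(\tau_a-1).$$
Let $\bar H(\tau)$ be obtained by substituting these values in $H$. Then $|H(u^\tau)-\bar H(\tau)|\le P\eta$ for all $\tau$.

We have $\sum_v|\bar h_v|\le1$. Choosing vertices independently, with probabilities at least $|\bar h_v(\tau_a)|$, shows that $\bar H(\tau)\le\omega$. Equality holds at $\tau_a=t_{v_a}$ for an optimal choice of vertices $(v_a)$.

*The optimal value.* Evaluating (11) at this last threshold vector, with $u=u^\tau$, shows that the optimal value is at most
$$\sigma\Psi(0)-\gamma\omega+3\eta+\gamma P\eta.$$

For any $\tau$, at most a fraction $\delta+2\eta$ of the inputs satisfy $|c_i-\tau_{a(i)}|\le\delta$. Since $\gamma P/\delta=\sigma$, the Lipschitz bound on $H$ gives
$$\gamma H(u)\le\gamma H(u^\tau)+\gamma P(\delta+2\eta)+\frac\sigma d\sum_i|c_i-\tau_{a(i)}|\,|u_i-u_i^\tau|.$$
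By (11), the optimal value is therefore at least
$$\sigma\Psi(0)-\gamma\omega-3\eta-\gamma P(\delta+3\eta).$$

Thus the optimal value is within $\gamma/8$ of $\sigma\Psi(0)-\gamma\omega$. Sample the costs and run the assumed algorithm with $\epsilon=\gamma/8$. The value of its output determines the integer $\omega$ with probability at least $0.74$. Since $1/\sigma=2k$ and $s/\epsilon\le(k\nu)^{O(1)}$, the total time is $g'(k)\nu^{o(k)}$. ∎

## 5 Conclusions

For normalized PKANs of fixed depth and degree, independent noise of any fixed size in a linear cost makes global optimization over a box possible in polynomial time with high probability, in the real-number model. The widths and the input dimension are unrestricted, and the dependence on the accuracy is logarithmic. The exponent is $O(1/\sigma)$. This order is optimal unless $k$-Clique has a randomized $g(k)\nu^{o(k)}$ algorithm in the same model.

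The result concerns complexity, and the constants are far too large for direct implementation. It does not bound the trees produced by standard spatial branch-and-bound, and it does not cover additional coupling constraints. It does suggest a range reduction rule that solvers could test: weight the edges leaving each input by the current multipliers, convexify the resulting polynomial, and restrict the input to the window where the envelope has nearly the required slope.

## References

[1] O. Li, D. Ovalle, B. Poczos, C. D. Laird, I. E. Grossmann and J. Peña. Efficient convexification of Kolmogorov–Arnold networks with polynomial functional forms via a continuous Graham scan approach. arXiv:2604.03871, 2026.

[2] Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756, 2024.

[3] T. Karia, G. Lastrucci and A. M. Schweidtmann. Deterministic global optimization over trained Kolmogorov Arnold networks. Preprint, 2025.

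[4] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[5] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[6] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*, 2007.

[7] S. S. Dey, Y. Dubey and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[8] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[10] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

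[11] S. S. Dey and J. Xu. Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective. arXiv:2601.19003, 2026.

[12] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[13] H. S. Ryoo and N. V. Sahinidis. A branch-and-reduce approach to global optimization. *J. Global Optim.* 8, 1996.

[14] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.* 41, 2012.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[17] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[18] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.

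[19] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
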